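\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\newcommand{\CG}{{\tt CG}}
\newcommand{\cCG}{{\tt cCG}}

\title{A short proof, without eigenvalues, of the complexity bound for the cooperative conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Bhaya, Bliman, Niedu and Pazos on the cooperative, or block, conjugate gradient method. For every symmetric positive definite matrix $A$ of size $n$ and for generic initial estimates, $p$ agents solve $Ax=b$ in at most $\lceil n/p\rceil$ iterations in exact arithmetic. With the best choice of $p$, each agent performs $O(n^{7/3})$ multiplications. The proof consists of one induction and one perturbation of a single initial residue. It uses no diagonalization, canonical form, Vandermonde determinant or deflation. An intermediate genericity statement of the original paper, which is false as printed, is also corrected.
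\end{abstract}

\section{Introduction}

Several processors can share the solution of a linear system without splitting it into pieces: each keeps its own estimate of the whole solution, and they pool their search directions. For the conjugate gradient (\CG) method \cite{HS}, this idea leads to the block method of O'Leary \cite{OL}. Bhaya, Bliman, Niedu and Pazos \cite{BBNP} obtained the same iteration from a multiagent viewpoint and called it cooperative \CG\ (\cCG); the connection is made in their later article \cite{BBNP2}. Their main result \cite[Theorem 5 and Corollary 7]{BBNP} is that, for generic initial estimates, the worst-case number of multiplications performed by each of $p$ agents is
\begin{equation}\label{N}
N(p)=\frac{n^3}{p}+6n^2+n\,\frac{(p+1)(2p+1)}{3},
\end{equation}
initialization and a final partial stage being left out of the count. The minimum over $p$ is asymptotically about $1.651\,n^{7/3}$.

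Behind this count lies the assertion that about $n/p$ iterations solve the system. A proof assembled from the literature has three ingredients. The first is the orthogonality and optimality of the iterates while the blocks have full rank \cite{OL}, \cite[Theorem 2]{BBNP}. The second is a treatment of rank loss, by deflation or by a change of basis \cite{NY,Du,JL}; see \cite{TMS} for a recent account. The third is the dimension of a generic block Krylov space. Here the argument of \cite[Theorem 3]{BBNP} is not valid, as Section \ref{examples} shows.

The simplest valid argument for the third ingredient that we know of builds a special starting block. One diagonalizes $A$, distributes the eigenvalues into $p$ groups without repetition, and recognizes a product of Vandermonde determinants. Versions of this appear in \cite[Theorem 9.13]{Ch}, \cite[Proposition 4.2]{CEMMR} and \cite[Lemma 7 and Corollary 8]{KS}. They require at least that no eigenvalue have multiplicity above $p$, so a general $A$ needs a further reduction. For arbitrary matrices, the generic dimension is known from the analysis of the block Wiedemann algorithm \cite{Ka,Vi}, by means of canonical forms and invariant factors.

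The contribution of this paper is a simpler proof, and no novelty is claimed for the facts just recalled. The main point is that the generic dimension need not be computed, so no special starting block need be built. Perturbing one residue shows that a generic block Krylov space either has full dimension or has stopped growing, and this alternative suffices. The perturbation is an instance of a principle going back to Flanders \cite{Fl}: if $M$ has maximal rank in a linear space of real matrices, every member of that space maps the kernel of $M$ into the image of $M$. We prove the instance needed, and are not aware of its earlier use for the present purpose. The first two ingredients merge into the classical induction, once a dimension count has removed its rank hypothesis.

Section \ref{cg} recalls \CG. Section \ref{analysis} contains the two arguments, and Section \ref{complexity} deduces \eqref{N} and its consequences. Section \ref{examples}, which is not needed for these bounds, shows that the iteration count is sharp and corrects \cite[Theorem 3]{BBNP}. Section \ref{conclusion} concludes. Our comments on \cite{BBNP} concern the 2012 preprint only.

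\paragraph{Notation}
Throughout, $A\in\R^{n\times n}$ is symmetric positive definite, $b\in\R^n$, $x^*=A^{-1}b$ and $1\le p\le n$. Arithmetic is exact. The canonical basis of $\R^p$ is $e_1,\dots,e_p$, and $\mathbf 1$ is the sum of these vectors. We write $[Y_i]_0^k$ for the concatenation of the matrices $Y_0,\dots,Y_k$, and $\Span Y$ for the column space of $Y$. For vectors, $x\perp_A y$ means $x\T Ay=0$. When applied to a matrix, the symbols $\subset$, $\perp$ and $\perp_A$ refer to all of its columns. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure.

\section{The Classical Conjugate Gradient Method}\label{cg}

The solution $x^*$ minimizes
\[
f(x)=\tfrac12x\T Ax-b\T x,
\]
whose gradient at $x_k$ is the residue $r_k=Ax_k-b$. Starting from $d_0=r_0$, \CG\ sets
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=r_{k+1}+\beta_kd_k,
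\]
where the two scalars are chosen so that $r_{k+1}\perp d_k$ and $d_{k+1}\perp_A d_k$. The cooperative method imposes the same two conditions on blocks of $p$ vectors. No property of \CG\ is assumed in its analysis.

\section{Description and Analysis of the Cooperative Method}\label{analysis}

\subsection{The idea for two agents}

The following sketch may help in reading the proof of Theorem \ref{generic}. After $k$ iterations, two agents with initial residues $r,r'$ have explored the vectors $q(A)r+q'(A)r'$, where $q,q'$ are polynomials of degree less than $k$. They have gained fewer than $2k$ dimensions only if there is a relation $q(A)r+q'(A)r'=0$ with, say, $q\ne0$. When $r$ is moved to $r+th$, the left-hand side becomes $t\,q(A)h$. If $q(A)h$ lay outside the explored space, a small move would therefore gain a dimension, which is impossible from a generic start. So the explored space contains the whole image of $q(A)$, and this forces it to have stopped growing.

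\subsection{The general case}

The $j$-th columns of $X_k,R_k,D_k\in\R^{n\times p}$ are the estimate, the residue and the direction of agent $j$. Given $X_0$, set $R_0=D_0=AX_0-b\mathbf 1\T$ and
\begin{equation}\label{rec}
X_{k+1}=X_k+D_k\alpha_k\T,\qquad
R_{k+1}=R_k+AD_k\alpha_k\T,\qquad
D_{k+1}=R_{k+1}+D_k\beta_k\T .
\end{equation}
Thus $R_k=AX_k-b\mathbf 1\T$ for all $k$. With $G_k=D_k\T AD_k$, the matrices $\alpha_k,\beta_k\in\R^{p\times p}$ are any solutions of
\begin{equation}\label{coef}
\alpha_kG_k=-R_k\T D_k,\qquad \beta_kG_k=-R_{k+1}\T AD_k .
\end{equation}
Solutions always exist, because $G_k$ and $D_k$ have the same kernel and therefore the same row space. Equations \eqref{coef} say exactly that
\begin{equation}\label{local}
R_{k+1}\perp D_k,\qquad D_{k+1}\perp_A D_k .
\end{equation}
The sequences are thus defined for all $k$. A \emph{run} ends at the first $k$ with $R_k=0$, when every agent holds $x^*$.

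While $\rank D_k=p$, this is precisely \cite[Algorithm 2]{BBNP}. That algorithm halts at the first loss of rank and leaves the remainder to ordinary \CG. Here the same iteration simply continues, which amounts to the familiar use of a generalized inverse of $G_k$.

The block Krylov spaces are
\[
\K_0=\{0\},\qquad \K_{k+1}=\Span\,[A^iR_0]_0^{k}=A\K_k+\Span R_0 .
\]

\begin{thm}[Properties of \cCG, for any rank]\label{props}
For every $X_0$ and every $k\ge0$,
\begin{equation}\label{split}
\K_{k+1}=\K_k\oplus\Span R_k=\K_k\oplus\Span D_k .
\end{equation}
Moreover,
\begin{itemize}
\item $R_i\perp R_k$ and $D_i\perp_A D_k$ for $i<k$, and $\Span\,[R_i]_0^k=\Span\,[D_i]_0^k=\K_{k+1}$, a space of dimension $\sum_{i=0}^k\rank D_i$;
\item for each $j$, the vector $X_{k+1}e_j$ is the unique minimizer of $f$ on $X_0e_j+\K_{k+1}$.
\end{itemize}
\end{thm}

When $D_0,\dots,D_k$ have rank $p$, the dimension is $(k+1)p$ and one recovers \cite[Theorem 2]{BBNP}. The induction hypothesis below is the classical one \cite{HS,OL}. Identity \eqref{swap} takes the place of the rank assumption.

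\begin{proof}[Proof of Theorem \ref{props}]
Whatever the coefficients, the recurrences \eqref{rec} give
\begin{equation}\label{incl}
R_k,\,D_k\subset\K_{k+1},\qquad X_k-X_0\subset\K_k,\qquad D_k-R_k\subset\K_k .
\end{equation}
We prove by induction that
\begin{equation}\label{inv}
R_k\perp\K_k,\qquad D_k\perp_A\K_k ,
\end{equation}
obtaining \eqref{split} on the way. For $k=0$, \eqref{inv} is trivial. Assume it for some $k$.

\smallskip\noindent$\bullet$ [Splitting].
Since $R_k-R_0=A(X_k-X_0)\subset A\K_k$, we have
\begin{equation}\label{swap}
\K_{k+1}=A\K_k+\Span R_k ,
\end{equation}
so $\dim\K_{k+1}\le\dim\K_k+\rank R_k$. But $\K_{k+1}$ contains the orthogonal sum $\K_k\oplus\Span R_k$, and must therefore equal it. As $D_k-R_k\subset\K_k$, we may replace $R_k$ by $D_k$, and the sum stays direct because $D_k\perp_A\K_k$. This is \eqref{split}.

\smallskip\noindent$\bullet$ [Induction step].
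The matrix $R_{k+1}=R_k+AD_k\alpha_k\T$ is orthogonal to $\K_k$ by \eqref{inv} and to $D_k$ by \eqref{local}, hence to $\K_{k+1}$. In particular $R_{k+1}\perp_A\K_k$, since $A\K_k\subset\K_{k+1}$. Thus $D_{k+1}=R_{k+1}+D_k\beta_k\T$ is $A$-orthogonal to $\K_k$ by \eqref{inv} and to $D_k$ by \eqref{local}, hence to $\K_{k+1}$.

\smallskip\noindent$\bullet$ [Conclusion].
The first item follows from \eqref{split} and \eqref{inv}. For the second, $x=X_{k+1}e_j$ lies in $X_0e_j+\K_{k+1}$ and its residue is orthogonal to $\K_{k+1}$. Hence $f(x+v)=f(x)+\frac12v\T Av$ for all $v\in\K_{k+1}$.
\end{proof}

It remains to bound the length of a run. Some condition on $X_0$ is needed, since $p$ agents with the same initial estimate merely reproduce \CG.

\begin{thm}[Generic termination]\label{generic}
For every $A$ and $b$, and for generic $X_0$,
\begin{equation}\label{alt}
\dim\K_k=kp\quad\text{or}\quad R_k=0,\qquad\text{for each } k=1,\dots,n .
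\end{equation}
Consequently,
\begin{itemize}
\item the run ends after at most $\lceil n/p\rceil$ iterations;
\item $\rank R_k=\rank D_k=p$ at every iteration, except possibly the last.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{generic}]
\mbox{}

\noindent$\bullet$ [The generic set].
Let $\rho_k$ be the largest rank of $[A^iR_0]_0^{k-1}$ as $X_0$ varies, or equivalently as $R_0$ ranges over $\R^{n\times p}$. It is attained wherever the sum of the squares of the minors of order $\rho_k$ is nonzero, and this sum is a nonzero polynomial in $X_0$. So, generically,
\begin{equation}\label{max}
\dim\K_k=\rho_k,\qquad k=1,\dots,n .
\end{equation}
Fix such an $X_0$, and let $u_1,\dots,u_p$ be the columns of $R_0$.

\smallskip\noindent$\bullet$ [Perturbation].
Suppose that $\rho_k<kp$. Then
\[
q_1(A)u_1+\dots+q_p(A)u_p=0
\]
for some polynomials $q_j$ of degree less than $k$, not all zero. After renumbering and scaling, $q_1$ is monic, of degree $d$. Take any $h\in\R^n$, and let $M(t)$ be the matrix $[A^iR_0]_0^{k-1}$ with $u_1$ replaced by $u_1+th$. Its column space contains
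\[
q_1(A)(u_1+th)+q_2(A)u_2+\dots+q_p(A)u_p=t\,q_1(A)h .
\]
Therefore, for $t\neq0$,
\[
\rank\begin{bmatrix}M(t)& q_1(A)h\end{bmatrix}=\rank M(t)\le\rho_k .
\]
By continuity of minors, the augmented matrix also has rank at most $\rho_k$ at $t=0$. Since $M(0)$ alone has rank $\rho_k$, we get $q_1(A)h\in\K_k$.

Now choose $h=A^{k-d}u_j$. Then $q_1(A)h$ is $A^ku_j$ plus a combination of $u_j,\dots,A^{k-1}u_j$, so $A^ku_j\in\K_k$. This holds for every $j$. Hence $\K_{k+1}=\K_k$, and $R_k=0$ by \eqref{split}. This proves \eqref{alt}.

\smallskip\noindent$\bullet$ [Conclusion].
For $k=\lceil n/p\rceil$, the first alternative in \eqref{alt} forces $\K_k=\R^n$, so $R_k=0$ in both cases. If iteration $k$ is not the last, then $R_{k+1}\ne0$. Thus $\dim\K_{k+1}=(k+1)p$, and \eqref{split} gives $\rank R_k=\rank D_k=p$.
\end{proof}

\section{Complexity of the multithread execution}\label{complexity}

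We use the implementation and the accounting of \cite{BBNP}, in which only scalar multiplications are counted. Table \ref{cost} lists the tasks of one agent. The agents share $D_k$, $AD_k$ and $G_k$.

\begin{table}[ht]
\centering
\caption{Multiplications charged to agent $j$ in one iteration}\label{cost}
\medskip
\begin{tabular}{|l|c|}
\hline
Quantity computed & Multiplications\\
\hline\hline
column $j$ of $AD_k$ & $n^2$\\
row $j$ of $G_k$ and of $R_k\T D_k$ & $2np$\\
row $j$ of $\alpha_k$ & $p(p+1)(2p+1)/6$\\
column $j$ of $X_{k+1}$ and of $R_{k+1}$ & $2np$\\
row $j$ of $R_{k+1}\T AD_k$ & $np$\\
row $j$ of $\beta_k$ & $p(p+1)(2p+1)/6$\\
column $j$ of $D_{k+1}$ & $np$\\
\hline\hline
Total & $C(p)=n^2+6np+p(p+1)(2p+1)/3$\\
\hline
\end{tabular}
\end{table}

A row of $\alpha_k$ or $\beta_k$ is found by Gaussian elimination. A pivot followed by $s$ further unknowns costs $s^2+2s$ multiplications, back substitution included. The total is at most $\sum_{s=0}^{p-1}(s+1)^2$, the amount charged. A singular $G_k$ costs no more. Indeed, elimination preserves positive semidefiniteness, so a zero pivot has zero row and column in the remaining matrix. As the system is consistent, that equation is skipped and its unknown is set to zero.

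\begin{thm}[Worst-case cost per agent]\label{main}
For every $A$ and $b$, and for generic $X_0$,
\begin{itemize}
\item the iterations with $\rank D_k=p$, which are those of \cite[Algorithm 2]{BBNP}, cost each agent at most $N(p)$ multiplications, with $N$ given by \eqref{N};
\item after at most one further iteration, every agent holds $x^*$.
\end{itemize}
All the iterations together cost each agent at most $\lceil n/p\rceil\,C(p)$ multiplications. This number equals $N(p)$ when $p$ divides $n$.
\end{thm}

This contains \cite[Theorem 5]{BBNP} and also accounts for the final stage, which is neglected there. Computing $R_0$ adds $n^2$ multiplications per agent. Corollary \ref{exact} will show that $\lceil n/p\rceil$ iterations do occur.

\begin{proof}
Each iteration of full rank adds $p$ to $\dim\K_k$, so there are at most $n/p$ of them, and $\frac np\,C(p)=N(p)$. The remaining assertions follow from Theorem \ref{generic}.
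\end{proof}

The two consequences drawn in \cite[Corollaries 6 and 7]{BBNP} follow by the same calculus as there.

\begin{cor}[Gain, and best number of agents]\label{gain}
If $n\ge5$, then $N(p)\le N(1)$ for $1\le p\le n$. For every $n$, the function $N$ has a unique minimizer $p^*$ on $(0,\infty)$, and as $n\to\infty$,
\[
p^*\sim(3/4)^{1/3}n^{2/3},\qquad N(p^*)\sim(9/2)^{1/3}n^{7/3}\approx1.651\,n^{7/3}.
\]
Generically, $\lceil p^*\rceil$ agents solve $Ax=b$ with at most $\bigl((9/2)^{1/3}+o(1)\bigr)n^{7/3}$ multiplications each, all stages included.
\end{cor}

\begin{proof}
The function $N$ is strictly convex and $N(1)-N(n)=n(n-1)(n-5)/3$, which gives the first claim. The equation $N'(p)=0$ reads $p^2(1+4p/3)=n^2$. It has one positive root $p^*$, which is less than $n$ and has the stated asymptotics. For any $p\sim p^*$,
\[
N(p)\sim \frac{n^3}{p}+\frac23np^2\sim\frac32\Bigl(\frac43\Bigr)^{1/3}n^{7/3}=\Bigl(\frac92\Bigr)^{1/3}n^{7/3}.
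\]
The initialization and the last iteration add at most $n^2+C(p)=O(n^2)$.
\end{proof}

\section{Exact iteration counts and examples}\label{examples}

Eigenvalues enter only if one wants the exact length of a generic run. Let $m_\lambda$ be the multiplicity of the eigenvalue $\lambda$ of $A$, and let $m=\sum_\lambda\min(p,m_\lambda)$, the sum being over distinct eigenvalues.

\begin{cor}[Exact generic length of a run]\label{exact}
For generic $X_0$, the run has exactly $\lceil m/p\rceil$ iterations, and $\dim\K_k=\min(kp,m)$ for all $k$.
\end{cor}

\begin{proof}
The spectral projectors $P_\lambda$ span the same space of matrices as $I,A,\dots,A^{n-1}$, so $\K_n=\bigoplus_\lambda\Span P_\lambda R_0$. The blocks $P_\lambda R_0$ can be chosen independently, whence $\rho_n=m$. Assume \eqref{max}, and let $\ell\le n$ be the length of the run. Then $\dim\K_k=kp$ for $k<\ell$, by \eqref{alt}. Since $R_\ell=0$, we have $\K_{\ell+1}=\K_\ell$, and so $\K_k=\K_n$ for all $k\ge\ell$. Finally $R_{\ell-1}\ne0$ gives $(\ell-1)p<m\le\ell p$.
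\end{proof}

Put $k^*=\lfloor n/p\rfloor$. If no multiplicity exceeds $p$, then $m=n$ and a generic run has exactly $\lceil n/p\rceil$ iterations. In that case $\rank R_k=p$ for $k<k^*$, and each column of $X_{k^*}$ minimizes $f$ on an affine subspace of dimension $pk^*$. This is the correct form of \cite[Theorem 3]{BBNP}. The printed statement is stronger in three respects, and fails in each.

\begin{itemize}
\item It asserts $\rank R_k=p$ for $k=k^*$ as well. This would give $(k^*+1)p>n$ independent vectors in $\R^n$.

\item It makes no assumption on the spectrum. For $A=I$, one has $R_1=0$ for every $X_0$, however large $k^*$ may be. By Corollary \ref{exact}, generic full rank for all $k<k^*$ holds exactly when $m\ge pk^*$.

\item It asserts that \CG, started from a column of $X_{k^*}$, ends within $n-pk^*$ steps. Take $A=\operatorname{diag}(1,2,3)$ and $p=2$, and let $R_0$ have columns $(1,-1,0)\T$ and $(0,1,-1)\T$. Then $\K_1=w^\perp$ with $w=(1,1,1)\T$, so both columns of $R_1$ are multiples of $w$. They are nonzero, since $w\T A^{-1}R_1=w\T A^{-1}R_0=(\frac12,\frac16)$. One step of \CG\ annihilates a nonzero residue only if it is an eigenvector of $A$, and $w$ is not. The same obstruction holds for all nearby $X_0$.
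\end{itemize}

None of these failures affects the complexity bound, as Theorem \ref{main} shows.

\section{Concluding Remarks}\label{conclusion}

The bound for \cCG\ rests on two facts. For every start, the residues span the orthogonal complement of each block Krylov space in the next. For a generic start, these spaces grow at the full rate until their last increase. The proof of the second fact uses neither symmetry nor definiteness, and applies to the block Krylov spaces of any real square matrix with generic $R_0$. As in \cite{BBNP}, the exponent $7/3$ measures the work of one agent, the total over all agents being of order $n^3$ in the worst case. Nothing is claimed here about finite precision arithmetic.

\begin{thebibliography}{99}

\bibitem{BBNP} A.~Bhaya, P.-A.~Bliman, G.~Niedu and F.~Pazos, A cooperative conjugate gradient method for linear systems permitting multithread implementation of low complexity, arXiv:1204.0069, 2012.

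\bibitem{BBNP2} A.~Bhaya, P.-A.~Bliman, G.~Niedu and F.~Pazos, A cooperative conjugate gradient method for linear systems permitting efficient multi-thread implementation, \emph{Comput. Appl. Math.} 37 (2018); hal-01558765.

\bibitem{Ch} T.~Chen, The Lanczos algorithm for matrix functions: a handbook for scientists, arXiv:2410.11090.

\bibitem{CEMMR} T.~Chen, E.~N.~Epperly, R.~A.~Meyer, C.~Musco and A.~Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486, 2025.

\bibitem{Du} A.~A.~Dubrulle, Retooling the method of block conjugate gradients, \emph{Electron. Trans. Numer. Anal.} 12 (2001), 216--233.

\bibitem{Fl} H.~Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{HS} M.~R.~Hestenes and E.~Stiefel, Methods of conjugate gradients for solving linear systems, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 409--436.

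\bibitem{JL} H.~Ji and Y.~Li, A breakdown-free block conjugate gradient method, \emph{BIT} 57 (2017), 379--403.

\bibitem{Ka} E.~Kaltofen, Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems, \emph{Math. Comp.} 64 (1995), 777--806.

\bibitem{KS} D.~Kressner and N.~Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030, 2026.

\bibitem{NY} A.~A.~Nikishin and A.~Yu.~Yeremin, Variable block CG algorithms for solving large sparse symmetric positive definite linear systems on parallel computers, I, \emph{SIAM J. Matrix Anal. Appl.} 16 (1995), 1135--1153.

\bibitem{OL} D.~P.~O'Leary, The block conjugate gradient algorithm and related methods, \emph{Linear Algebra Appl.} 29 (1980), 293--322.

\bibitem{TMS} P.~Tich\'y, G.~Meurant and D.~\v{S}imonov\'a, Block CG algorithms revisited, arXiv:2502.16998, 2025.

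\bibitem{Vi} G.~Villard, Further analysis of Coppersmith's block Wiedemann algorithm for the solution of sparse linear systems, \emph{Proc. ISSAC 1997}, 32--39.

\end{thebibliography}

\end{document}
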